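# Inapproximability of Exhaustive Probability-Raising Causes for Uncertain Parametric Markov Chains with Few Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Oura and Ito explain the failures of an uncertain Markov model by an exhaustive and nonredundant collection of probability-raising causes, obtained by sampling and set covering. This paper asks how much smaller an efficient method can make that collection. We consider Markov chains with $n$ states whose transition probabilities are affine in a fixed number $m$ of parameters. Their covering rule then needs $O(n^{2m})$ causes, and we show that this exponent is optimal. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm can cover even half of the parameter distribution with $n^{2m-\varepsilon}$ causes. This holds with independent uniform parameters, and even when $O(m^2/\varepsilon)$ causes cover the whole distribution. An improvement is possible when very few causes suffice. If a fixed number $k$ suffice and the transition graph does not depend on the parameters, a polynomial-time sampling algorithm needs at most $n^{k-1}$. Under the same complexity assumption, this exponent is optimal whenever $m\ge k-1$.

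## 1 Introduction

A model checker reports how likely a stochastic system is to fail, but an engineer also wants to know where the failure is prepared. Probability-raising causality [Baier et al., 2022] answers with a set of states whose visit makes the failure more likely. Such a cause is *recall-optimal* if no other cause precedes a larger share of the failures.

When the transition probabilities are uncertain, different parameter values may need different causes. Oura and Ito [2025] therefore seek a *collection* that contains a recall-optimal cause for almost every parameter value and has no superfluous member. They sample parameters, compute a canonical cause for each sample, and select among these by set covering. Their experiment has three parameters and produces at most three causes.

An explanation is useful only if it is short, and a collection with no superfluous member can be far from shortest. In Section 5, one cause suffices but the covering rule needs $\Omega(n^{2m})$ canonical ones. It is natural to hope for a better selection rule, particularly because reachability questions for parametric chains are tractable when the number of parameters is fixed [Hutschenreiter et al., 2017].

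In this paper, we show that no efficient rule has a better exponent, and we identify the regime of very short explanations as an exception. Our contributions are as follows.

1. For affine chains with a fixed number $m$ of parameters, covering by canonical causes needs $O(n^{2m})$ causes (Theorem 1). It is NP-hard under randomized reductions to distinguish chains that need $O(m^2/\varepsilon)$ causes from chains in which every set is recall-optimal with probability at most $n^{-2m+\varepsilon}$ (Theorem 2). This is the main result.
2. For graph-preserving chains in which a fixed number $k$ of causes suffice, we give an algorithm that needs at most $n^{k-1}$ (Theorem 3). A matching hardness result holds already with $k-1$ parameters (Theorem 4).
3. Oura and Ito also require every member to be a cause with probability above a threshold $\delta$. For each fixed $\delta\in(0,1/3]$, this requirement and exhaustiveness cannot be met together in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$. One parameter and an optimum of two causes are enough for this (Corollary 1).

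The lower bounds carry over to Markov decision processes (MDPs), which include chains. The upper bounds are claimed for chains only.

## 2 Preliminaries

### 2.1 Uncertain Parametric Markov Chains

An *uncertain parametric Markov chain* (upMC) has a set $S$ of $n$ states, an initial state $s_0$, and a nonempty set $E$ of undesired terminal states. Its transition probabilities $P_u(s,s')$ depend on a parameter $u\in\mathcal V\subseteq\mathbb R^m$, drawn from a distribution $\mathbb P$. We write $\Pr_u$ for the path measure at $u$, and $\Diamond A$ for the event that $A$ is visited.

A upMC is *affine* if every $P_u(s,s')$ is affine in $u$. It is *graph-preserving* if the set of positive transitions is the same for all $u\in\mathcal V$. We call it *simple* if:

- $\mathbb P$ is uniform on $\mathcal V=(0,1)^m$;
- every transition probability is $u_i$, $1-u_i$, or a rational constant;
- the only cycle is the self-loop of one absorbing state.

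Simple upMCs are affine and graph-preserving.

### 2.2 Probability-Raising Causality

For $A\subseteq S$, let $\mathrm{front}_u(A)$ be the set of states of $A$ that can be reached at $u$ without an earlier visit to $A$. A path visits $A$ if and only if it visits $\mathrm{front}_u(A)$.

**Definition 1** (SPR cause [Baier et al., 2022]). A set $C\subseteq S\setminus E$ is a *strict probability-raising (SPR) cause* at $u$ if

- **(M)** $C=\mathrm{front}_u(C)$, and
- **(S)** $\Pr_u(\Diamond E\mid c\text{ is the first state of }C\text{ visited})>\Pr_u(\Diamond E)$ for every $c\in C$.

We allow the empty set, which serves as the answer when no other cause exists. The *recall* of $C$ is $\Pr_u(\Diamond C\mid\Diamond E)$, taken as $0$ if $E$ is unreachable. An SPR cause of maximum recall is *recall-optimal*.

**Definition 2** ([Oura and Ito, 2025]). For a set $C$ and a collection $\mathcal C$ of sets, let
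$$F(C)=\mathbb P\{u: C\text{ is an SPR cause at }u\},$$
$$R(\mathcal C)=\mathbb P\{u:\text{some }C\in\mathcal C\text{ is recall-optimal at }u\}.$$
The collection is *exhaustive* if $R(\mathcal C)=1$. It is *nonredundant* if deleting any member lowers $R$.

Let $\mathrm{val}_u(s)$ be the probability of reaching $E$ from $s$, and put
$$H_u=\{s\notin E:\mathrm{val}_u(s)>\mathrm{val}_u(s_0)\}.$$
Let $\Pi_u(A)$ be the set of paths from $s_0$ to $E$ at $u$ that visit $A$. The *canonical cause* at $u$ is $\mathrm{front}_u(H_u)$. The next lemma is the Markov chain case of the characterization used in both papers cited above.

**Lemma 1.** *A set $C$ is recall-optimal at $u$ if and only if it satisfies (M), $C\subseteq H_u$, and $\Pi_u(C)=\Pi_u(H_u)$.*

*Proof.* By the Markov property, (S) says that $C\subseteq H_u$ when (M) holds. So every SPR cause has $\Pi_u(C)\subseteq\Pi_u(H_u)$, and the canonical cause attains equality. Every path has positive probability, so a proper inclusion means a smaller recall. ∎

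For $A\subseteq A'$, we have $\Pi_u(A)=\Pi_u(A')$ exactly when no state of $A'$ lies on a path from $s_0$ to $E$ that avoids $A$. Two graph searches decide this.

## 3 Problem Setting

Let $\mathrm{opt}$ be the least size of an exhaustive collection. A collection of this size is automatically nonredundant. We study how close an efficient algorithm can come to it.

**Problem 1.** Given $\gamma,\beta\in(0,1)$, the parametric chain, and independent samples from $\mathbb P$, compute a small nonredundant collection $\mathcal C$ such that $R(\mathcal C)\ge1-\gamma$ with probability at least $\beta$.

In running times, an arithmetic operation on sampled values counts as one step. For the lower bounds we use the following promise problem.

**Problem 2** ($\mathrm{Gap}(m,k,\tau)$). Given a simple upMC with $m$ parameters and $n$ states, distinguish between two cases.

- **(Y)** There is an exhaustive collection of at most $k$ sets, each with recall $1$ and with $F>1/3$.
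- **(N)** Every set $C$ has $R(\{C\})\le n^{-\tau}$.

We say that this problem is *NP-hard under randomized reductions* if a probabilistic polynomial-time map sends satisfiable Boolean formulas to case (Y), and unsatisfiable ones to case (N), with probability $1-o(1)$. The distribution in Problem 2 is known, so additional samples cannot help.

## 4 The Size of Efficiently Computable Collections

Throughout, $m$, $k$ and $\varepsilon\in(0,1)$ are constants. The proofs are in Appendix A.

### 4.1 Optimality of Covering by Canonical Causes

By the *canonical rule* we mean the following. Compute the canonical cause of each sample. Keep an inclusion-minimal subcollection that contains a recall-optimal cause for every sample. This is the covering strategy of Oura and Ito with $\delta=0$.

**Theorem 1.** *An affine upMC with $m$ parameters has at most $\kappa=O(n^{2m})$ distinct canonical causes. With*
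$$N\ge\frac1\gamma\Big(\kappa\ln2+\ln\frac1{1-\beta}\Big)\tag{1}$$
*samples, the canonical rule solves Problem 1 with at most $\kappa$ causes, in time polynomial in $n$ and $N$.*

The canonical rule makes no attempt to find the optimum. Nevertheless, its exponent cannot be lowered.

**Theorem 2.** *For every $m\ge1$ and $\varepsilon$, there is $k=O(m^2/\varepsilon)$ such that $\mathrm{Gap}(m,k,2m-\varepsilon)$ is NP-hard under randomized reductions.*

With three parameters, for instance, it is hard to tell whether a constant number of causes suffice or nearly $n^6$ are necessary.

### 4.2 An Improvement When Very Few Causes Suffice

For graph-preserving chains we drop the subscript from $\Pi$ and $\mathrm{front}$. Algorithm 1 intersects the sets $H_u$ of several samples, so its causes need not be canonical for any sample.

**Algorithm 1** (Covering by intersections).

1. Draw $u_1,\dots,u_N$ and compute $H_i=H_{u_i}$.
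2. Partition the indices into groups with equal $\Pi(H_i)$.
3. For each group $U$, with common path set $\Pi_0$, repeat the following until $U$ is empty.
   - Find a smallest $T\subseteq S\setminus E$ such that $U_T=\{i\in U:T\cap H_i=\emptyset\}$ is nonempty and $I_T=\bigcap_{i\in U_T}H_i$ satisfies $\Pi(I_T)=\Pi_0$.
   - Add $\mathrm{front}(I_T)$ to $\mathcal C$ and remove $U_T$ from $U$.
4. Delete members of $\mathcal C$, one at a time, as long as every sample retains a recall-optimal cause.

**Theorem 3.** *Consider a graph-preserving upMC with $\mathrm{opt}\le k$ and any number of parameters. If $N$ satisfies (1) with $\kappa=n^k$, then Algorithm 1 solves Problem 1. Almost surely, it returns at most $n^{k-1}$ causes in time polynomial in $n^k$ and $N$.*

This improves on Theorem 1 when $k\le 2m$. It finds a single cause whenever a single cause suffices.

**Theorem 4.** *For every $k\ge2$, $m\ge k-1$ and $\varepsilon$, the problem $\mathrm{Gap}(m,k,k-1-\varepsilon)$ is NP-hard under randomized reductions.*

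### 4.3 Consequences for Causal Identification

Oura and Ito restrict attention to $\mathcal S_\delta=\{C:F(C)>\delta\}$. Their condition (C1) asks for a collection $\mathcal C\subseteq\mathcal S_\delta$ that maximizes $R$, where recall is compared only with SPR causes in $\mathcal S_\delta$.

**Corollary 1.** *Suppose that $\mathrm{NP}\ne\mathrm{RP}$. No randomized polynomial-time algorithm performs any of the following tasks, with probability at least $2/3$, on all simple upMCs with $m$ parameters and $\mathrm{opt}\le k$.*

- *(a) For a suitable $k=O(m^2/\varepsilon)$: output $\mathcal C$ with $R(\mathcal C)\ge1/2$ and $|\mathcal C|\le n^{2m-\varepsilon}$.*
- *(b) For $2\le k\le m+1$: output $\mathcal C$ with $R(\mathcal C)\ge1/2$ and $|\mathcal C|\le n^{k-1-\varepsilon}$.*
- *(c) For $m=1$, $k=2$ and any fixed $\delta\in(0,1/3]$: output a collection satisfying (C1).*

**Remark 1** (Proof idea). In a series-parallel chain, a cause of recall $1$ corresponds to a satisfying set of a monotone formula. We build a formula and a random rule that switches off some of its variables. For a satisfiable input, there are $k$ satisfying sets, and each use of the rule damages exactly one of them. For an unsatisfiable input, every satisfying set is damaged almost always.

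A chain with $n$ states can let each state switch about $n$ times as one parameter varies. For Theorem 2 we read each parameter at two scales. The coarse scale drives one copy of the formula and also selects which of many other copies is driven by the fine scale. This uses nearly all $n^2$ available switches while the number of planted causes stays constant.

**Remark 2** (Scope). The hard chains have many transitions per state, and their probability-raising margins can be exponentially small. We make no claim about the optimal exponent for sparse chains or for chains with large margins.

## 5 Example

### 5.1 Setup

Divide the range of each parameter into $M^2$ equal intervals, indexed lexicographically by pairs $(j,j')\in[M]^2$. For parameter $i$, take a leaf $x_{i,j}$ that is on exactly when the first index is $j$. Take also a leaf $y_{i,j'}$ that is on exactly when the second index is $j'$. Let one more leaf $c$ be always on. Apply the construction of Lemma 3 in Appendix A.4 to
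$$\Big(\bigwedge_{i,j}x_{i,j}\wedge\bigwedge_{i,j'}y_{i,j'}\Big)\vee c,$$
placing the first disjunct first. Each leaf switches at most $2M$ times, so the chain has $n=O(mM)$ states.

### 5.2 Results

The leaf $c$ alone satisfies the formula, so $\mathrm{opt}=1$. Algorithm 1 returns one cause.

The leaves $x_{i,j}$ and $y_{i,j'}$ are reachable through states outside $H_u$. Hence the canonical cause at $u$ contains all of them that are on. It is therefore an SPR cause in only one of the $M^{2m}$ cells of the parameter space. The canonical rule needs at least $M^{2m}/2=\Omega(n^{2m})$ causes, and as many samples, to reach $R\ge1/2$.

After $N$ samples, the output of the canonical rule has $R\le NM^{-2m}$. Oura and Ito report the lower bound $(1-\beta)^{1/N}$ for their output, which can be much larger. The concentration bound behind that value applies to a collection fixed before sampling. For a collection selected from the samples, (1) gives a valid sample size.

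## 6 Related Works

### 6.1 Causal Analysis and Parametric Markov Models

The closest work is that of Oura and Ito [2025], who introduced exhaustive and nonredundant collections. They give neither an approximation ratio nor a hardness result. Baier et al. [2022] introduced canonical causes for a single known model. They also proved NP-hardness of optimizing *global* probability-raising causes. For strict causes in a single chain, optimizing recall is easy by Lemma 1. Our hardness comes entirely from sharing causes between parameter values.

Badings et al. [2022] give sampling guarantees for a fixed specification, and Chi et al. [2026] bound the number of tests needed to discover vulnerability regions. Junges et al. [2021] classify the complexity of parametric reachability. Their hardness results for chains need unboundedly many parameters, whereas ours need only one.

### 6.2 Learning and Hardness of Approximation

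Covering samples by causes resembles learning a DNF formula with few terms. Algorithm 1 follows the idea of Blum and Singh [1990] that a $k$-term DNF can be learned by a DNF with $n^{O(k)}$ terms. The sample bound (1) is the Occam argument of Blumer et al. [1987]. Pitt and Valiant [1988] proved hardness of proper learning, and Khot and Saket [2008] proved hardness of learning two terms by any constant number of terms. Our setting imposes two further constraints. The whole feasibility test is charged to the number of states, and all samples must arise from $m$ real parameters.

Our reduction uses several known ideas. Monotone formulas were built from low-error probabilistically checkable proofs by Dinur and Safra [2004]. Gap amplification by dispersers is due to Zuckerman [1996, 2007]. Our random coloring of answers is a form of the long code of Bellare et al. [1998], used for covering as by Guruswami et al. [2002]. The translation of formulas into series-parallel networks is classical.

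## 7 Conclusion

For affine upMCs with a fixed number $m$ of parameters, the smallest exhaustive collection can be approximated within $O(n^{2m})$ in the sense of Problem 1. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be approximated within $n^{2m-\varepsilon}$. For graph-preserving chains with $\mathrm{opt}\le k\le m+1$, the optimal exponent is $k-1$. We have not determined the exponent for each fixed $k>m+1$. In the graph-preserving affine case it lies between $m$ and $\min\{k-1,2m\}$, and it tends to $2m$ as $k$ grows.

## Appendix A: Derivation of Main Theorems

### A.1 Known Results

**Fact 1** ([Warren, 1968; Pollack and Roy, 1993]). For fixed $j$, any $n$ real polynomials of degree at most $n$ in $j$ variables realize $O(n^{2j})$ sign vectors in $\{-,0,+\}^n$.

**Fact 2** ([Dinur et al., 2011]; see Theorem 1.5 of [Dinur et al., 2015]). There are a constant $q$ and a polynomial-time map from Boolean formulas of length $t$ to lists $Q$ of constraints with the following properties. Each constraint involves between $1$ and $q$ variables, over an alphabet $\Sigma$ of size $2^{O(\sqrt{\log t})}$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise, no assignment satisfies more than a fraction $2^{-\sqrt{\log t}}$ of them. Logarithms are binary.

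We may assume that each constraint is satisfiable on its own. If one is not, the input is unsatisfiable. We then replace $Q$ by the constraints "$v=a$", one for each letter $a$ of an alphabet of size $\lceil2^{\sqrt{\log t}}\rceil$.

We also use the following Chernoff bound for a sum $X$ of independent indicators:
$$\Pr[X\ge\theta]\le2^{-\theta}\qquad\text{whenever }\theta\ge6\,\mathbb E X.\tag{2}$$

### A.2 Derivation of Theorems 1 and 3

Both theorems use the same sampling argument. Suppose that the output belongs to a fixed family of at most $2^\kappa$ collections and serves every sample. A collection with $R<1-\gamma$ serves all $N$ samples with probability at most $e^{-\gamma N}$. By (1) and a union bound, the output has $R\ge1-\gamma$ with probability at least $\beta$.

Suppose also that each member is the only recall-optimal member at some sample. Partition $\mathcal V$ according to which sets are recall-optimal. There are finitely many classes, so almost surely no sample lies in a class of probability zero. Hence the output is almost surely nonredundant.

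It remains to bound the sizes.

*Proof of Theorem 1.* For $u\in\mathcal V$, let $\mathcal L(u)\subseteq\mathbb R^m$ be the common zero set of the transition functions that vanish at $u$. This affine subspace determines the graph at $u$. If it has dimension $j$, it is cut out by $m-j$ of the at most $n^2$ transition functions. So there are at most $n^{2(m-j)}$ such subspaces of dimension $j$.

Fix one of them, and thus the graph. The values of the nonterminal states that can reach $E$ solve a nonsingular linear system with affine coefficients. The other nonterminal states have value $0$. By Cramer's rule, all values are ratios of polynomials of degree at most $n$ with a common denominator. Thus $H_u$ is determined by the signs of at most $n$ polynomials of degree at most $n$ in $j$ variables.

By Fact 1, the subspace contributes $O(n^{2j})$ canonical causes. Summing over subspaces and over $j$ gives $O(n^{2m})$. The rule itself needs only linear algebra and graph searches. ∎

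*Proof of Theorem 3.* Let $C_1,\dots,C_k$ be exhaustive. Almost surely, each sample has a recall-optimal $C_j$. By Lemma 1, each $C_j$ serves samples of at most one group.

Consider a group served by $k'$ of these sets, say $C_1,\dots,C_{k'}$. For $i$ in the group, put $J(i)=\{j\le k':C_j\subseteq H_i\}$, which is nonempty. In any iteration, choose $i\in U$ with $J(i)$ inclusion-minimal. Form $T$ by taking one state from $C_j\setminus H_i$ for each $j\in[k']\setminus J(i)$. Then $|T|\le k'-1$ and $i\in U_T$.

Every $i'\in U_T$ has $J(i')\subseteq J(i)$, hence $J(i')=J(i)$ by minimality. For $j\in J(i)$ we obtain $C_j\subseteq I_T\subseteq H_i$, so $\Pi(I_T)=\Pi_0$. The algorithm therefore always finds an admissible set of size at most $k'-1$. For any admissible $T$, Lemma 1 shows that $\mathrm{front}(I_T)$ is recall-optimal at every sample in $U_T$.

No set $T$ is used twice in a group. Since $|S\setminus E|\le n-1$, the group contributes at most $n^{k'-1}$ causes. The numbers $k'$ sum to at most $k$, and $n^{a-1}+n^{b-1}\le n^{a+b-1}$ for $a,b\ge1$ and $n\ge2$. The total is thus at most $n^{k-1}$. There are at most $2^{n^k}$ nonempty collections of this size, as the sampling argument requires. ∎

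### A.3 A Monotone Formula with Random Deletions

A monotone formula is a tree of nonempty AND and OR gates. Its size is its number of leaves. We call its variables *tokens*. A set of tokens *satisfies* the formula if setting exactly these tokens to true makes it true.

**Lemma 2.** *Fix $k\ge2$ and $\alpha\in(0,1)$. From a Boolean formula of sufficiently large length $t$, a randomized polynomial-time algorithm constructs an integer $B\ge t$, a monotone formula $\varphi$, and a sampler for a random set $K$ of tokens, called a* deletion. *The size of $\varphi$ lies between $B$ and $B^{1+\alpha}$, there are at most $B^{1+\alpha}$ tokens, and the following hold.*

- *(a) The tokens outside any $k-1$ deletions satisfy $\varphi$.*
- *(b) Each token belongs to $K$ with probability at most $1/B$.*
- *(c) If the input is satisfiable, there are satisfying sets $Z_1,\dots,Z_k$ such that $K$ meets exactly one of them, and its index is uniform on $[k]$.*
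- *(d) If the input is unsatisfiable, then with probability $1-o(1)$ over the construction, every satisfying set $Z$ has $\Pr_K[K\cap Z=\emptyset]\le B^{\alpha-1}$.*

*Proof.* **Parameters.** Apply Fact 2 and put $\lambda=\log t$. Let $\mathbb F$ be the field with $2^{\lceil\lambda^{1/4}\rceil}$ elements. Embed $\Sigma$ in $\mathbb F^d$ with $d=O(\lambda^{1/4})$. Let $\Omega=Q\times\mathbb F^d$, which has polynomial size. Choose $B$ to be a constant power of $t$ with $B^{\alpha/2}\ge t|\Omega|$, and set
$$\rho=2^{-\lambda^{1/3}},\qquad D=\lceil\lambda^{0.7}\rceil,\qquad \ell=\lceil k\ln B\rceil .$$

**Bundles.** For each $x\in[B]$, draw a *bundle* of $D$ independent uniform entries from $\Omega$. Give each bundle one further fixed entry $(\psi,0)$, chosen so that every constraint $\psi$ occurs in some bundle. The fixed entries only serve to keep the gates below nonempty.

Since $0.7+1/3>1$, we have $B(2\rho)^D=o(1)$. The probability that some subset of $\Omega$ of density below $2\rho$ contains all entries of $|\Omega|$ bundles is at most
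$$2^{|\Omega|}\big(B(2\rho)^D\big)^{|\Omega|}=o(1).$$
So, with probability $1-o(1)$,
$$\text{any }|\Omega|\text{ bundles together contain at least a fraction }2\rho\text{ of }\Omega.\tag{3}$$

**The formula.** A *probe* of bundle $x$ is a pair $(v,h)$ such that $x$ has an entry $(\psi,h)$ and $v$ is a variable of $\psi$. Let $P_x$ be the set of these probes. Let $Y_x=\mathbb F^{P_x}$ be the set of *answers* to them. Then
$$|Y_x|\le|\mathbb F|^{q(D+1)}=2^{O(\lambda^{0.95})}=t^{o(1)}.$$
The tokens are the triples $(x,y,b)$ with $y\in Y_x$ and a *color* $b\in[k]$. Define
$$\varphi=\bigwedge_{\psi\in Q}\ \ \bigvee_{a\models\psi}\ \ \bigwedge_{\substack{x\in[B],\ (v,h)\in P_x\\ v\text{ a variable of }\psi}}\ \ \bigvee_{\substack{y\in Y_x,\ b\in[k]\\ y(v,h)=\langle h,a_v\rangle}}(x,y,b).\tag{4}$$
Here $a$ ranges over the satisfying assignments to the variables of $\psi$. Every bundle contributes a leaf. The size and the number of tokens are at most $|Q|\,B\,t^{o(1)}\le B^{1+\alpha}$.

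To sample a deletion, choose $x\in[B]$ and $f:Y_x\to[k]$ uniformly, and let
$$K=\{(x,y,f(y)):y\in Y_x\}.$$

**Properties (a)–(c).** After $k-1$ deletions, every pair $(x,y)$ retains a color. All innermost disjunctions in (4) are then true. Since every constraint is satisfiable, (a) follows. Property (b) is immediate.

For (c), let $a^*$ satisfy all constraints. Put $y_x(v,h)=\langle h,a^*_v\rangle$ and $Z_b=\{(x,y_x,b):x\in[B]\}$. Each $Z_b$ satisfies (4), and $K$ meets $Z_b$ exactly when $b=f(y_x)$.

**Property (d).** Assume (3), let the input be unsatisfiable, and let $Z$ satisfy $\varphi$. Put
$$\Lambda_x=\{y:(x,y,b)\in Z\text{ for some }b\},$$
and call $x$ *short* if $|\Lambda_x|\le\ell$. We claim that fewer than $|\Omega|$ bundles are short.

Call a letter $\sigma\in\Sigma$ *supported at $v$* if, for every bundle $x$ and every probe $(v,h)\in P_x$, some $y\in\Lambda_x$ has $y(v,h)=\langle h,\sigma\rangle$. By (4), every constraint has a satisfying assignment that uses only supported letters.

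Suppose that the claim fails. By (3), the entries of the short bundles form a set $W\subseteq\Omega$ of density at least $2\rho$. Call $\psi$ *heavy* if $W_\psi=\{h:(\psi,h)\in W\}$ has density at least $\rho$ in $\mathbb F^d$. At least a fraction $\rho$ of the constraints are heavy.

Let $\psi$ be heavy, and choose a basis $h_1,\dots,h_j\in W_\psi$ of the span of $W_\psi$. Then $|\mathbb F|^j\ge\rho|\mathbb F|^d$. For a variable $v$ of $\psi$, each $(v,h_i)$ is a probe of a short bundle. So $\langle h_i,\sigma\rangle$ takes at most $\ell$ values as $\sigma$ ranges over the letters supported at $v$. The number of such letters is therefore at most
$$\ell^j|\mathbb F|^{d-j}\le\ell^d/\rho .$$

Now give each variable an independent, uniformly random supported letter. Each heavy constraint is satisfied with probability at least $(\rho/\ell^d)^q$. Since $d\log\ell=O(\lambda^{1/4}\log\lambda)$, the expected satisfied fraction is at least
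$$\rho\,(\rho/\ell^d)^q=2^{-O(\lambda^{1/3})}>2^{-\sqrt\lambda}.$$
This contradicts Fact 2 and proves the claim.

If the sampled bundle is not short, then $K$ misses $Z$ with probability at most $(1-1/k)^\ell\le1/B$, because the values of $f$ are independent. Hence
$$\Pr[K\cap Z=\emptyset]\le(|\Omega|+1)/B\le B^{\alpha-1}.\qquad∎$$

### A.4 Realization by a Markov Chain

Let $\Phi$ be a monotone formula with $L$ leaves, now treated as distinct variables. A *schedule* assigns to each leaf $c$ a parameter index $i(c)\in[m]$ and a word in $\{\text{on},\text{off}\}^G$. Call $u\in(0,1)^m$ *generic* if no $Gu_i$ is an integer. Almost every $u$ is generic. For generic $u$, let $\mathrm{On}(u)$ be the set of leaves $c$ whose word is on at position $\lceil Gu_{i(c)}\rceil$.

**Lemma 3.** *Suppose that each word switches at most $\Delta$ times, and that $\mathrm{On}(u)$ satisfies $\Phi$ for all generic $u$. In polynomial time one can construct a simple upMC with $O(L+m\Delta)$ states, which include the leaves, such that the following hold for generic $u$.*

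- *(i) For each set $A$ of leaves that satisfies $\Phi$, there is a fixed set $C_A$ of recall $1$ that is recall-optimal whenever $A\subseteq\mathrm{On}(u)$.*
- *(ii) If $C$ is recall-optimal at $u$, then the leaves in $C$ satisfy $\Phi$ and belong to $\mathrm{On}(u)$.*

*Proof.* **Network.** Turn $\Phi$ into a directed network with a source and a sink. A leaf becomes a state between two *junctions*. An AND gate joins its children in parallel, and an OR gate joins them in series. There are at most $L+1$ junctions. By induction, a set of leaves meets every path from the source to the sink if and only if it satisfies $\Phi$. Add the state $s_0$, with the source as its only network successor.

**Polynomial values.** Add a terminal state $\mathrm{eff}$, with $E=\{\mathrm{eff}\}$. Add an absorbing state $\bot$ and a state $z$ that moves to $\mathrm{eff}$ with probability $1$. Put $w_{i,0}=z$ and $\bar w_{i,0}=\bot$. For $i\in[m]$ and $j\in[\Delta]$, add two states:

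- $w_{i,j}$ moves to $w_{i,j-1}$ with probability $u_i$, and otherwise to $\bot$;
- $\bar w_{i,j}$ moves to $\bar w_{i,j-1}$ with probability $u_i$, and otherwise to $z$.

Their values are $u_i^j$ and $1-u_i^j$, also for $j=0$.

Let $p=\sum\theta_{i,j}u_i^j$, with $0\le j\le\Delta$, be a polynomial with $\|p\|:=\sum|\theta_{i,j}|\le3/8$. Let $\theta^+$ and $\theta^-$ be the total absolute weights of its positive and negative coefficients. Define a distribution $\mu_p$ on states that gives

- mass $\theta_{i,j}$ to $w_{i,j}$ when $\theta_{i,j}>0$,
- mass $|\theta_{i,j}|$ to $\bar w_{i,j}$ when $\theta_{i,j}<0$,
- further mass $1/2-\theta^-$ to $z$ and $1/2-\theta^+$ to $\bot$.

The masses are constants, $z$ has positive mass, and the mean value under $\mu_p$ is $1/2+p(u)$.

**Transitions in the network.** For a leaf $c$, let $g_c$ be a multiple of $\prod_j(u_{i(c)}-j/G)$, where $j$ ranges over the positions after which its word switches. Choose the multiple so that $\|g_c\|=1$ and $g_c(u)>0$ exactly when $c$ is on. Put $g_s=-1$ for junctions $s$, and $g_{s_0}=0$.

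The sink moves to $\mathrm{eff}$ with probability $3/8$ and otherwise to $\bot$. For any other network state $s$, including $s_0$, let $\bar g_s$ be the average of $g$ over its network successors. With probability $1/2$, the state $s$ moves to a uniformly chosen network successor. With probability $1/2$, it moves according to $\mu_p$ with $p=(2g_s-\bar g_s)/8$. Note that $\|p\|\le3/8$.

The chain is simple, and its constants have polynomially many bits. The sink has value $3/8=1/2-1/8$. For the other network states, backward induction gives
$$\mathrm{val}_u(s)=\frac12\Big(\frac12+\frac{\bar g_s}8\Big)+\frac12\Big(\frac12+\frac{2g_s-\bar g_s}8\Big)=\frac12+\frac{g_s(u)}8 .$$
Thus $\mathrm{val}_u(s_0)=1/2$, the state $z$ lies in $H_u$, and the network states in $H_u$ are exactly those of $\mathrm{On}(u)$.

**Causes.** Every path to $\mathrm{eff}$ either visits $z$ or runs through the whole network. One such path is $s_0\,z\,\mathrm{eff}$. So a set $C\subseteq H_u$ meets all these paths if and only if $z\in C$ and the leaves in $C$ satisfy $\Phi$. In particular, $H_u$ meets all of them, and Lemma 1 gives (ii). It also gives (i), with $C_A=\mathrm{front}(A\cup\{z\})$. ∎

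### A.5 Derivation of Theorems 2 and 4

In both proofs, $\Phi$ is a conjunction of copies of the formula $\varphi$ from Lemma 2. To *apply* a token set to a copy means to switch off exactly those leaves of the copy whose tokens lie in the set. For a satisfiable input, $A_b$ denotes the set of all leaves, in all copies, whose tokens lie in $Z_b$. Each $A_b$ satisfies $\Phi$.

Conversely, a leaf set that satisfies $\Phi$ yields a satisfying token set in each copy, by monotonicity. We take $t$ to be sufficiently large throughout.

*Proof of Theorem 2.* Let $r$ be the least even integer with $r\ge22m/\varepsilon$, and put $k=2mr+1$. Use Lemma 2 with this $k$ and $\alpha=1/2$, and set $M=B^{r/2}$. Sample sets $K_1,\dots,K_M$ independently, each as the union of $r$ independent deletions.

**Schedule.** Let $\Phi$ be the conjunction of copies $\varphi_{i,j}$ for $i\in[m]$ and $0\le j\le M$. The leaves of $\varphi_{i,j}$ follow parameter $i$. Let $G=M^2$, and index the positions lexicographically by $(j,j')\in[M]^2$. When parameter $i$ is at position $(j,j')$:

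- apply $K_j$ to $\varphi_{i,0}$;
- apply $K_{j'}$ to $\varphi_{i,j}$;
- leave the other copies belonging to parameter $i$ entirely on.

A leaf of $\varphi_{i,0}$ switches only when the first index changes. For $j\ge1$, a leaf of $\varphi_{i,j}$ is on outside one block of $M$ consecutive positions. So every word switches at most $M+1$ times.

Each copy undergoes at most $r\le k-1$ deletions at a time, so $\mathrm{On}(u)$ satisfies $\Phi$ by Lemma 2(a). Lemma 3 yields a simple upMC with
$$n=O(mMB^2)\le B^{r/2+3}.\tag{5}$$

**Satisfiable input.** At a generic $u$, at most $2mr=k-1$ deletions are in use over all copies. By Lemma 2(c), some $Z_b$ avoids them all. Then $A_b\subseteq\mathrm{On}(u)$, so the $k$ sets $C_{A_b}$ form an exhaustive collection.

Let $\pi_b$ be the fraction of indices $j$ with $K_j\cap Z_b=\emptyset$. By the law of large numbers, with probability $1-o(1)$ we have $\pi_b\ge(1-1/k)^r-o(1)$ for all $b$. The $2m$ indices determined by $u$ are independent and uniform. Hence
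$$F(C_{A_b})\ge\pi_b^{2m}\ge(1-1/k)^{k-1}-o(1)>1/3 .$$
This is case (Y).

**Unsatisfiable input.** Assume the conclusion of Lemma 2(d). A fixed satisfying token set avoids each $K_j$ with probability at most $B^{-r/2}=1/M$. By (2), it avoids at least $2B^2$ of them with probability at most $2^{-2B^2}$. There are at most $2^{B^2}$ token sets. So, with probability $1-o(1)$, every satisfying token set avoids fewer than $2B^2$ of the sets $K_j$.

Let a leaf set $A$ satisfy $\Phi$, and let $Z_{i,j}$ be its token set in $\varphi_{i,j}$. Suppose that $A\subseteq\mathrm{On}(u)$ and that parameter $i$ is at position $(j,j')$. Then $Z_{i,0}$ avoids $K_j$, which leaves fewer than $2B^2$ choices for $j$. Given $j$, the set $Z_{i,j}$ avoids $K_{j'}$, which leaves fewer than $2B^2$ choices for $j'$. By independence of the parameters and (5),
$$\mathbb P\{A\subseteq\mathrm{On}(u)\}\le\Big(\frac{2B^2}{M}\Big)^{2m}\le B^{-(r-5)m}\le n^{-2m+22m/(r+6)}\le n^{-2m+\varepsilon}.\tag{6}$$
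By Lemma 3(ii), this is case (N). ∎

*Proof of Theorem 4.* It suffices to treat $m=k-1$, since unused parameters may be added. Use Lemma 2 with $\alpha=\varepsilon/(4m)$. Put $V=\lceil B^{1+\alpha}\rceil$ and $G=VB$, and sample independent deletions $K_1,\dots,K_G$. Let $\Phi$ be the conjunction of $m$ copies of $\varphi$. When parameter $i$ is at position $j$, apply $K_j$ to the $i$-th copy.

By Lemma 2(b), a token lies in at most $V$ of the deletions in expectation. By (2) and a union bound, with probability $1-o(1)$ every token lies in fewer than $6V$ of them. Each word then switches at most $12V$ times. Lemmas 2(a) and 3 yield a simple upMC with $n=O(mV)\le B^{1+2\alpha}$.

Suppose that the input is satisfiable. At most $m=k-1$ deletions are in use at a generic $u$, so the sets $C_{A_b}$ form an exhaustive collection. As before, with probability $1-o(1)$ each has $F(C_{A_b})\ge(1-1/k)^{k-1}-o(1)>1/3$.

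Suppose that the input is unsatisfiable, and assume the conclusion of Lemma 2(d). A satisfying token set avoids at most $VB^\alpha$ deletions in expectation. There are at most $2^V$ token sets. By (2), with probability $1-o(1)$ every satisfying one avoids fewer than $6VB^\alpha$ deletions. Every leaf set $A$ that satisfies $\Phi$ then has
$$\mathbb P\{A\subseteq\mathrm{On}(u)\}\le(6B^{\alpha-1})^m\le B^{-(1-2\alpha)m}\le n^{-(1-4\alpha)m}=n^{-(k-1)+\varepsilon}.\tag{7}$$
By Lemma 3(ii), this is case (N). ∎

### A.6 Derivation of Corollary 1

Let $\tau=2m$ in (a) and $\tau=k-1$ in (b). In (c), let $\tau=1$ and $\varepsilon=1/2$. Run the reduction of Theorem 2 for (a), and that of Theorem 4 for (b) and (c), with $\varepsilon/2$ in place of $\varepsilon$. Note that $n\ge B\ge t$. Then run the assumed algorithm, stopping it at its time bound.

In case (Y), a correct output contains a set $C$ with $R(\{C\})>n^{-\tau+\varepsilon/2}$. For (a) and (b), this follows by averaging over the members.

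For (c), the planted causes belong to $\mathcal S_\delta$, have recall $1$, and are exhaustive. So a collection satisfying (C1) contains a set $C$ with $F(C)>\delta$ that has recall $1$ at some $u$. The graph is fixed, so $C$ has recall $1$ everywhere. Hence $R(\{C\})=F(C)>\delta$, which exceeds $n^{-\tau+\varepsilon/2}$ for large $n$.

For each output set, let $A$ be its set of leaves. Check whether $A$ satisfies $\Phi$, and compute $\mathbb P\{A\subseteq\mathrm{On}(u)\}$ by enumerating the $G^m$ cells. Accept if some satisfying $A$ has probability above $n^{-\tau+\varepsilon/2}$.

By Lemma 3(ii), satisfiable inputs are accepted with probability at least $2/3-o(1)$. By (6) or (7), unsatisfiable inputs are accepted with probability $o(1)$. Thus SAT is in BPP, and self-reducibility of SAT gives $\mathrm{NP}=\mathrm{RP}$. ∎
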